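# TIME-VARYING SUM-RATE BUDGETS INDUCE A SHORTEST-PATH LAW FOR NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every message needs a minimum rate, a sum-rate budget limits how many of the $n$ workers can transmit in a round. We determine the optimal worst-case convergence rate for smooth nonconvex objectives when this budget changes arbitrarily between rounds. The setting has exact local gradients, exact initial trackers, shared randomness, a fixed contractive quantizer, uncharged scalar metadata, and unrestricted dimension. For every budget sequence, the optimal expected squared gradient norm is $\Theta(\bar L\Delta_0/\mathcal H)$. Here $\bar L$ is the mean smoothness constant, $\Delta_0$ is the initial gap, and $\mathcal H$ is the length of an explicit shortest path through the rounds. The lower bound holds even if the workers are selected by a controller that knows the objective. One algorithm attains it on all budget sequences, without knowing future budgets and without logarithmic losses. As a consequence, reordering the same budgets can change the optimal error by a factor of order $n^{1/4}$, and never by more.

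## 1 INTRODUCTION

We consider $n\ge2$ workers who seek an approximate stationary point of

$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d, \tag{1}$$

where only worker $i$ can evaluate $f_i$. Anonymous (2026) study this problem under a shared communication budget. In each round, a worker is either silent or transmits at least $R_c$ bits per coordinate, and the server rebroadcasts the codewords that it receives. We keep this model but let the budget depend on the round:

$$R_t^i\in\{0\}\cup[R_c,\infty),\qquad \sum_{i=1}^nR_t^i\le R_t,\qquad t=1,\dots,T. \tag{2}$$

Round $t$ therefore has $m_t:=\lfloor R_t/R_c\rfloor$ message *slots*. We call $(m_1,\dots,m_T)$ the *trace*.

For a constant trace with $1\le m\le n$, their method EF21-SR guarantees a squared gradient norm of order $n\bar L\Delta_0/(mT)$. It is built on the error-feedback tracker of Richtárik et al. (2021). They also propose allocating the budget according to the current worker states, and they leave time-varying budgets and long-window constraints open. We ask how much any protocol can achieve in these settings.

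For constant traces, variance reduction indicates the answer. SPIDER and PAGE use order $\sqrt n$ component gradients per step (Fang et al., 2018; Li et al., 2021), and compressed relatives of these methods are available (Gorbunov et al., 2021; Tyurin & Richtárik, 2023). Peng et al. (2026) proved that this number is optimal for individually smooth components.

These results do not determine the value of a fluctuating trace. A round with many slots supports only one new step, but its spare slots can improve the estimates used in later, poorer rounds. The benefit depends on how rich and poor rounds alternate at every time scale. Appendix A discusses related work and credits the techniques used here.

### 1.1 Contributions

First, we associate an *effective horizon* $\mathcal H$ with every trace and prove the lower bound $\Omega(\bar L\Delta_0/\mathcal H)$ in sufficiently high dimension. The proof uses (2) only to limit the number of transmitting workers. It covers randomized protocols, local computation by silent workers, and state-dependent allocation with finitely many control bits.

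Second, we introduce EF21-ML, a multilevel method that attains this bound under the initialization and payload accounting of Anonymous (2026). Its iterates do not depend on the trace. The trace only determines how quickly they are computed.

Third, we evaluate the bound on specific traces. Any upper or lower bound that ignores the order of the budgets is loose by a factor of order $n^{1/4}$ on some trace. In contrast, the freedom to move a constant budget $R\ge R_c$ between rounds improves the optimal error by at most a constant factor.

### 1.2 Organization

Section 2 introduces the effective horizon and EF21-ML. Section 3 gives the matching bounds, Section 4 applies them, and Section 5 lists open questions. Appendices B and C contain the complete proofs of the two theorems.

## 2 Time-Varying Sum-Rate Constraint and a Multilevel EF21 Variant

For integers $0\le s<t\le T+1$, define the *load* of the gap $(s,t)$ and its cost by

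$$b(s,t):=1+\sum_{s<\tau<t}m_\tau,\qquad \phi(b):=\max\left\{\sqrt b,\ \frac b{\sqrt n}\right\}.$$

The effective horizon is

$$\mathcal H:=\min_{J\ge1}\ \min_{0=t_0<t_1<\dots<t_J=T+1}\ \sum_{j=1}^J\phi\big(b(t_{j-1},t_j)\big). \tag{3}$$

We call the $t_j$ *breakpoints*. Their own budgets do not enter any load. Thus $\mathcal H$ is a shortest-path distance from $0$ to $T+1$, and $1\le\mathcal H\le T+1$. Up to constants, it is the number of gradient steps that the trace is worth.

The algorithm has three ingredients.

**Virtual workers.** Let $f_i$ be $L_i$-smooth, with $\bar L:=n^{-1}\sum_iL_i>0$. Choose $N=4^\Lambda$ with $2n\le N<8n$. Worker $i$ simulates $n_i:=\lfloor L_i/\bar L\rfloor+1$ virtual workers, each holding $Nf_i/(nn_i)$. Since $\sum_in_i\le2n$, adding zero functions gives exactly $N$ functions $\tilde f_1,\dots,\tilde f_N$. Their average is $f$, and each is $8\bar L$-smooth. A slot assigned to an added zero function is left silent.

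**Messages.** Let $\mathcal C$ be a contractive quantizer of rate $R_c$. To send $\mathbf u\ne\mathbf 0$, a worker takes a fresh uniformly random orthogonal matrix $O$ from the shared randomness. It transmits $\mathcal C(O\mathbf u)$ and one scalar scale, so that everyone can form

$$\mathbf q(\mathbf u):=O^\top\mathcal C(O\mathbf u),\qquad \mathcal U(\mathbf u):=\frac{\|\mathbf u\|^2}{\langle\mathbf q(\mathbf u),\mathbf u\rangle}\,\mathbf q(\mathbf u). \tag{4}$$

Both vectors are zero when $\mathbf u=\mathbf 0$. The first is contractive and the second is unbiased (Lemma C.1).

**Jobs.** We index optimization steps by $k$ and communication rounds by $t$. Write $\mathbf G_k^a:=\nabla\tilde f_a(\mathbf x_k)$, with $\mathbf x_k:=\mathbf x_0$ for $k<0$. For $0\le\ell\le\Lambda$ and $j\ge1$, job $(\ell,j)$ has

$$4^\ell\text{ messages},\qquad\text{release step }j2^\ell,\qquad\text{deadline }(j+1)2^\ell-1.$$

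Its purpose is to estimate $\mathbf z_{\ell,j}:=N^{-1}\sum_a\mathbf z^a_{\ell,j}$, where

$$\mathbf z^a_{\ell,j}:=\begin{cases}\mathbf G^a_{j2^\ell}-2\mathbf G^a_{(j-1)2^\ell}+\mathbf G^a_{(j-2)2^\ell},&\ell<\Lambda,\\ \mathbf G^a_{j2^\Lambda},&\ell=\Lambda.\end{cases} \tag{5}$$

For $\ell<\Lambda$, the estimate $\widehat{\mathbf z}_{\ell,j}$ averages $\mathcal U(\mathbf z^a_{\ell,j})$ over $4^\ell$ independent uniform draws of $a$.

At level $\Lambda$, every virtual worker makes one EF21 update. Starting from $\mathbf h_0^a:=\mathbf G_0^a$, set

$$\mathbf u_j^a:=\mathbf z^a_{\Lambda,j}-\mathbf h^a_{j-1},\qquad \mathbf h^a_j:=\mathbf h^a_{j-1}+\mathbf q(\mathbf u^a_j),\qquad \widehat{\mathbf z}_{\Lambda,j}:=\frac1N\sum_a\big(\mathbf h^a_{j-1}+\mathcal U(\mathbf u^a_j)\big). \tag{6}$$

For $j\le0$, all targets are known from the initialization, and we set $\widehat{\mathbf z}_{\ell,j}:=\mathbf z_{\ell,j}$.

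At step $k$, put $j_\ell:=\lfloor(k+1)/2^\ell\rfloor-1$ and $\theta_{\ell,j}:=k/2^\ell-j$. The surrogate gradient is

$$\begin{aligned}\widehat{\mathbf g}_k:={}&(1+\theta_{\Lambda,j_\Lambda})\,\widehat{\mathbf z}_{\Lambda,j_\Lambda}-\theta_{\Lambda,j_\Lambda}\,\widehat{\mathbf z}_{\Lambda,j_\Lambda-1}\\&+\sum_{\ell=0}^{\Lambda-1}\Bigg(\theta_{\ell+1,j_{\ell+1}}\,\widehat{\mathbf z}_{\ell,2j_{\ell+1}}+\sum_{j=2j_{\ell+1}+1}^{j_\ell}(1+\theta_{\ell,j})\,\widehat{\mathbf z}_{\ell,j}\Bigg).\end{aligned} \tag{7}$$

The first line extrapolates the gradient linearly from two old estimates. The second corrects this extrapolation at successively finer scales. Only jobs with deadline at most $k$ appear.

**Algorithm 1: EF21-ML**

> **Input:** stepsize $\eta$ and shared randomness.
> **Initialize:** $\mathbf x_1=\mathbf x_0-\eta\nabla f(\mathbf x_0)$ and $k=1$.
> **For** $t=1,2,\dots$:
> 1. **Allocation.** List the unsent messages of jobs with release step at most $k$ by increasing deadline, with fixed tie-breaking. Select the first $m_t$, or all of them if there are fewer.
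> 2. **Workers.** Send each selected message at rate $R_c$.
> 3. **Server.** Broadcast the received bundle.
> 4. **Update.** If all jobs with deadline at most $k$ are complete, everyone sets $\mathbf x_{k+1}=\mathbf x_k-\eta\widehat{\mathbf g}_k$ and increases $k$ by one.

A worker may receive several slots in a round. The vector payload is at most $dR_t$ bits in each direction, and the scales are metadata, as in Anonymous (2026). Each message needs at most three local gradients, evaluated at current or earlier common iterates. Only the current budget has to be known.

## 3 Theoretical Convergence Results

All norms are Euclidean and all local evaluations are exact.

**(A1)** *Smoothness and initialization.* Each $f_i$ has an $L_i$-Lipschitz gradient, and $f(\mathbf x_0)-\inf f\le\Delta_0$. The constants $L_i$ and the vectors $\nabla f_i(\mathbf x_0)$ are common knowledge.

**(A2)** *Fixed-rate quantizer.* For some $\delta\in(0,1]$, the deterministic rate-$R_c$ quantizer satisfies $\|\mathcal C(\mathbf u)-\mathbf u\|^2\le(1-\delta)\|\mathbf u\|^2$ for all $\mathbf u$.

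The lower bound applies to the following more generous model, with finite parameters $Q\ge1$ and $A\ge0$.

**(A3)** *General protocol.* In round $t$, every worker first makes up to $Q$ adaptive queries for the value and gradient of its own function. The workers in a set $\mathcal S_t$, with $|\mathcal S_t|\le m_t$, then simultaneously publish everything they know. A controller who knows all the functions and all the randomness chooses the sets $\mathcal S_t$ and may publish $A$ further bits in total. Queries are arbitrary measurable functions of the available information. After round $T$, the server computes an output from the public information.

In particular, (A3) includes the exact-current allocation of Anonymous (2026), in which all innovation norms are inspected before integer rates are assigned.

**Theorem 3.1 (Lower bound for every trace).** *There is an absolute constant $c>0$ with the following property. Fix $n\ge2$, a trace of length $T\ge1$, parameters $Q,A$, and $\bar L,\Delta_0>0$. There is a dimension*

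$$d=\mathcal O\big(T(nT+A+\log Q)\log n\big)$$

*in which every protocol satisfying* (A3) *has a hard instance. The instance satisfies* (A1) *with all $L_i=\bar L$. With probability at least $1/2$, whatever the controller does, the output and every queried point satisfy*

$$\|\nabla f(\mathbf x)\|^2\ge\frac{c\,\bar L\Delta_0}{\mathcal H}. \tag{8}$$

*Proof sketch.* We build one stage for each gap of a shortest path in (3), after splitting heavily loaded gaps. A stage for load $b$ hides a direction that no $b$ workers can locate together. It consumes $\mathcal O(\sqrt b)$ units of objective decrease, and it conceals all later stages until it is passed. Appendix B gives the complete proof. □

**Theorem 3.2 (Convergence of EF21-ML).** *Suppose* (A1)–(A2) *hold and $\eta=\delta^{3/2}/(600\bar L)$. For every trace, Algorithm 1 has computed $\mathbf x_0,\dots,\mathbf x_K$ after $T$ rounds, where $K\ge\mathcal H/6$ depends only on the trace and on $n$. If $\mathbf x_{\rm out}$ is uniform on $\mathbf x_0,\dots,\mathbf x_{K-1}$, then*

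$$\mathbb E\|\nabla f(\mathbf x_{\rm out})\|^2\le\frac{2\Delta_0}{\eta K}\le\frac{7200\,\bar L\Delta_0}{\delta^{3/2}\,\mathcal H}. \tag{9}$$

*Proof sketch.* Formula (7) is exact when the job estimates are exact, and the job errors are orthogonal. A square-function inequality bounds the second differences at all scales together, which permits a stepsize independent of $n$. Finally, the busy periods of the scheduler form a path in (3) of cost at most $6K$. Appendix C gives the complete proof. □

For a fixed quantizer, the minimax expected squared gradient norm over all dimensions is therefore $\Theta(\bar L\Delta_0/\mathcal H)$. The constants do not depend on $n$, $T$, or the trace.

## 4 Results for Specific Budget Traces

**Corollary 4.1 (Constant and long-window budgets).** *Let $R_t=R\ge R_c$, and put $m=\lfloor R/R_c\rfloor$ and $H_0=\min\{T+1,\phi(1+mT)\}$. Then $H_0/4\le\mathcal H\le H_0$. Moreover, (8) still holds for this $\mathcal H$, with a smaller absolute constant, if the controller may distribute the total budget $TR$ freely over the $T$ rounds.*

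*Proof.* Making every round a breakpoint gives $\mathcal H\le T+1$. Using a single gap gives $\mathcal H\le\phi(1+mT)$.

Conversely, consider any path. If it has at least $(T+1)/2$ gaps of length one, its cost is at least $(T+1)/2$. Otherwise its longer gaps have total length at least $(T+1)/2$, and hence total load at least $m(T+1)/4\ge(1+mT)/4$. Each load is at most $1+mT$, and $\phi(b)/b$ is nonincreasing. The cost is then at least $\phi(1+mT)/4$. The last assertion is proved in Appendix B.4. □

For $m\le n\le mT$, the guarantee of EF21-SR can thus be improved by a factor of order $\min\{\sqrt n,n/m\}$, as the oracle results cited above suggest. Neither state-dependent allocation nor a long-window constraint permits more.

**Corollary 4.2 (The order of the budgets matters).** *Permuting a trace changes $\mathcal H$ by a factor of at most $4n^{1/4}$. This order is attained. Let $n$ be a power of $16$, let $T$ be a multiple of $n$, and consider the ruler trace*

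$$m_t=\min\{n,4^{\operatorname{ord}_2(t)}\},$$

*where $\operatorname{ord}_2(t)$ is the exponent of $2$ in $t$. It has $\mathcal H\ge(T+1)/3$, whereas its increasing rearrangement has $\mathcal H\le2Tn^{-1/4}$.*

*Proof.* The quantity $V:=1+\sum_t\min\{1,m_t/\sqrt n\}$ is invariant under permutations. We claim that

$$V/2\le\mathcal H\le2n^{1/4}V. \tag{10}$$

A gap of load $b$ and its right endpoint contribute at most $1+b/\sqrt n\le2\phi(b)$ to $V$, where the leading $1$ in $V$ is assigned to the endpoint $T+1$. This proves the first inequality.

For the second, use the rounds with $m_t\ge\sqrt n$ as breakpoints. There are at most $V$ gaps, and their total load is at most $\sqrt nV$. By Cauchy–Schwarz, their cost is at most $n^{1/4}V+V$.

In the ruler trace, consider a gap with $h$ interior rounds. If $1\le h\le\sqrt n$, one of these rounds has at least $h^2/4$ slots. If $h>\sqrt n$, at least $h/(2\sqrt n)$ of them have $n$ slots. Every gap therefore costs at least $\max\{1,h/2\}\ge(h+1)/3$. Summing gives $\mathcal H\ge(T+1)/3$.

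In the sorted trace, use the last $Tn^{-1/4}$ rounds as breakpoints. These are the rounds with $m_t\ge\sqrt n$. The first gap has load

$$1+\sum_{\ell:\,4^\ell<\sqrt n}T2^{-\ell-1}4^\ell\le Tn^{1/4},$$

so it costs at most $Tn^{-1/4}$. Each of the other $Tn^{-1/4}$ gaps costs one. □

**Table 1:** Optimal error divided by $\bar L\Delta_0$, for a fixed quantizer. The last two rows use the parameters of Corollary 4.2 and the same multiset of budgets. The upper bound in the last row uses (10).

| Budget | Optimal error |
|---|---|
| Arbitrary trace | $\Theta(1/\mathcal H)$ |
| Constant, $1\le mT\le n$ | $\Theta\big(1/T+1/\sqrt{mT}\big)$ |
| Constant, $mT\ge n$ | $\Theta\big(1/T+\sqrt n/(mT)\big)$ |
| Ruler trace | $\Theta(1/T)$ |
| Ruler trace, sorted | $\Theta(n^{1/4}/T)$ |

On the ruler trace, EF21-ML has the rate of uncompressed gradient descent, although half of the rounds carry a single message.

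## 5 Conclusion and Future Directions

Under a sum-rate constraint with a minimum message rate, one shortest-path quantity determines the worst-case value of every budget trace. A fixed collection of multilevel jobs, served by deadline, attains this value. Advance knowledge of the budgets and state-dependent allocation can improve only the constant.

Our lower bound needs the rate floor in (2) and a dimension that grows with the horizon. Whether the same law holds without them is not settled here. We also leave open stochastic gradients and the optimal dependence on $\delta$. The numerical constants have not been optimized.

## Reproducibility Statement

The paper is theoretical and reports no experiments. Sections 2 and 3 specify the model and the algorithm. Section 4 and Appendices B and C contain the proofs.

## A Extended Literature Review and Positioning

### A.1 Lower bounds

For target squared gradient norm $\varepsilon$, deterministic finite-sum methods need $\Omega(nL\Delta_0/\varepsilon)$ component queries (Emmenegger et al., 2021). The closest result to Theorem 3.1 is the randomized bound $\Omega(n+\sqrt nL\Delta_0/\varepsilon)$ of Peng et al. (2026). We take from them the idea of spreading a weak signal over all components, and the resulting balance between samples and objective decrease. Chains, bounded radial maps, and random rotations come from earlier work (Woodworth & Srebro, 2016; Carmon et al., 2020).

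Our construction joins stages of arbitrary sizes, chosen by (3). It also replaces the random sign tables of Peng et al. by randomly rotated simplices. The resulting failure probability is small enough for a union bound over all allocations.

### A.2 Varying resources

Kimad adapts EF21 compression to measured bandwidth (Xin et al., 2023). Tyurin (2025) gives tight bounds for stochastic optimization under arbitrary changes in computing speed. Tyurin et al. (2024) study finite sums on workers of unequal speed, and Tyurin (2026) studies networks with limited bandwidths. To our knowledge, none of these works characterizes (1) under an arbitrary sequence of shared message budgets.

### A.3 Algorithmic ingredients

Gradient differences at several time scales appear in Zhou et al. (2018) and Arora et al. (2023). We use second differences and delay their deadlines. Lemma C.3 is an elementary discrete form of classical square-function estimates, such as those of Dorronsoro (1985). Worker cloning comes from Richtárik et al. (2024), and the unbiased rescaling in (4) from Vargaftik et al. (2021). Deadline scheduling and its busy-period analysis are classical (Liu & Layland, 1973).

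## B Lower-Bound Proofs

Fix $b_1,\dots,b_J\in[1,n/2]$. A sequence of active sets *fits* this list if there are $J'\le J$ and $0=t_0<\dots<t_{J'}=T+1$ such that

$$1+\sum_{t_{j-1}<\tau<t_j}|\mathcal S_\tau|\le b_j,\qquad j\le J'. \tag{11}$$

We construct an instance that is hard for all fitting sequences. Write $B:=\sum_j\sqrt{b_j}$ and take $\mathbf x_0=\mathbf 0$.

### B.1 Construction

Let $\rho_j$ be the smallest power of two that is at least $12\sqrt{b_j}$. Stage $j$ consists of *clean links* with scales $1,2,4,\dots,\rho_j$, followed by one *noisy link* with scale $\rho_j$.

Number all links consecutively by $p=1,\dots,P$. Let $r_p$ be the scale of link $p$, and let $p_j$ be the noisy link of stage $j$. Then $P=p_J=\mathcal O(J\log n)$, and

$$r_{p-1}\ge r_p/2\quad(p\ge2),\qquad\sum_pr_p\le3\sum_j\rho_j\le72B. \tag{12}$$

Each link has its own coordinate block $\mathbb R^D$. In that block, draw an independent, uniformly random orthonormal frame $(\mathbf u_p,\mathbf e_p^1,\dots,\mathbf e_p^n)$. Set

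$$\mathbf v_p^i:=\begin{cases}\mathbf u_p,&p\text{ clean},\\ \mathbf u_p+r_p\Big(\mathbf e^i_p-\frac1n\sum_l\mathbf e^l_p\Big),&p\text{ noisy}.\end{cases}$$

In both cases, $n^{-1}\sum_i\mathbf v_p^i=\mathbf u_p$ and $1+\|\mathbf v^i_p\|\le3r_p$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $\mathbf y=(\mathbf y_1,\dots,\mathbf y_P)$, define

$$\psi(\mathbf w):=\frac{\mathbf w}{\sqrt{1+\|\mathbf w\|^2}},\qquad\mathbf w_p:=\frac{\mathbf y_p}{r_p},\qquad\alpha_p:=\langle\mathbf u_p,\psi(\mathbf w_p)\rangle,\qquad\alpha_0:=1.$$

The unscaled local functions are

$$F_i(\mathbf y):=\sum_{p=1}^Pr_p\left[\frac18\|\mathbf w_p\|^2-\Gamma(\alpha_{p-1})\big(1+\langle\mathbf v^i_p,\psi(\mathbf w_p)\rangle\big)\right]. \tag{13}$$

Their average $F$ is given by the same formula, with last factor $1+\alpha_p$.

### B.2 Smoothness, gap, and gradient size

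**Lemma B.1.** *For every choice of frames:*

1. *each $F_i$ is $L_0$-smooth for an absolute constant $L_0$;*
2. *$F(\mathbf 0)-\inf F\le144B$;*
3. *if $\alpha_P\le1/2$, then $\|\nabla F(\mathbf y)\|\ge1/16$.*

*Proof.* **Step 1: Smoothness.** With $\sigma=\sqrt{1+\|\mathbf w\|^2}$, the Jacobian of $\psi$ is $(I-\psi\psi^\top)/\sigma$. Hence $\psi$ and its first two derivatives have operator norms bounded independently of $D$.

By the product and chain rules, the product term of link $p$ has Hessian norm at most

$$\frac{C\,r_p(1+\|\mathbf v_p^i\|)}{\min\{r_{p-1},r_p\}^2}\le12C,$$

where $C$ is absolute and $r_0:=1$. This term involves only blocks $p-1$ and $p$, so each block occurs in at most two such terms. The quadratic terms have Hessian norm at most $1/4$.

**Step 2: Gap.** We have $F(\mathbf 0)\le0$. Since $|\alpha_p|\le1$, we also have $F\ge-2\sum_pr_p$. Now use (12).

**Step 3: Gradient size.** Let $p$ be the first link with $\alpha_p\le1/2$. Then $\Gamma(\alpha_{p-1})=1$. Dropping the index $p$ on the right, we obtain

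$$\nabla_{\mathbf y_p}F=\frac\sigma4\psi-\frac\gamma\sigma(\mathbf u-\alpha\psi),\qquad\gamma:=1+\frac{r_{p+1}}{r_p}\Gamma'(\alpha_p)(1+\alpha_{p+1})\ge1,$$

with $\gamma:=1$ if $p=P$. Since $\|\psi\|^2=1-\sigma^{-2}$,

$$\langle\nabla_{\mathbf y_p}F,\psi-\mathbf u\rangle=\frac\sigma4\big(1-\sigma^{-2}-\alpha\big)+\frac\gamma\sigma\big(1-\alpha^2-\alpha\sigma^{-2}\big).$$

If $|\alpha|\le1/2$, the two terms are at least $\sigma/8-1/(4\sigma)$ and $1/(4\sigma)$, respectively. If $\alpha<-1/2$, they are at least $\sigma/8$ and $0$. In both cases their sum is at least $1/8$. The claim follows from $\|\psi-\mathbf u\|\le2$. □

### B.3 Hiding the stages

**Lemma B.2.** *If $S\subseteq[n]$ and $|S|\le b_j$, the projection of $\mathbf u_{p_j}$ onto $\operatorname{span}\{\mathbf v^i_{p_j}:i\in S\}$ has norm at most $1/8$.*

*Proof.* Let $\mathbf v=\sum_{i\in S}\beta_i\mathbf v_{p_j}^i$ and $\beta=\sum_{i\in S}\beta_i$. Then $\langle\mathbf u_{p_j},\mathbf v\rangle=\beta$. Cauchy–Schwarz and $b_j\le n/2$ give

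$$\|\mathbf v\|^2\ge\rho_j^2\Big(\sum_{i\in S}\beta_i^2-\frac{\beta^2}n\Big)\ge\rho_j^2\beta^2\Big(\frac1{b_j}-\frac1n\Big)\ge72\beta^2.\qquad\square$$

We use the spherical cap bound (Ball, 1997, Lemma 2.2). If $\boldsymbol\xi$ is uniform on the unit sphere of a $D'$-dimensional space, $\|\mathbf w\|\le1$, and $0\le a<1$, then $\Pr(\langle\boldsymbol\xi,\mathbf w\rangle>a)\le e^{-D'a^2/2}$.

**Lemma B.3.** *Suppose*

$$D\ge n+128\ln\big(2^{nT+A+1}(nQT+1)P\big). \tag{14}$$

*Fix the protocol's randomness. With probability at least $1/2$ over the frames, the following holds for all fitting active sets and all control bits simultaneously: every query and the output satisfy $\alpha_P\le1/4$.*

*Proof.* **Step 1: A truncated run.** Fix the control bits, a fitting sequence of active sets, and breakpoints satisfying (11). Let $F_i^{[j]}$ be (13) with the product terms of all links $p>p_j$ deleted. This function depends only on the frames before $p_j$ and on $\mathbf v^i_{p_j}$. Its value and gradient agree with those of $F_i$ whenever

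$$\alpha_p\le1/4\quad\text{for all }p\ge p_j, \tag{15}$$

because $\Gamma$ and $\Gamma'$ vanish on $(-\infty,1/4]$.

Run the protocol with the queries in rounds $t_{j-1}<t\le t_j$ answered by $F_i^{[j]}$. Treat the output as one more query, made in round $T+1$. The initial gradients depend only on $\mathbf u_1$, and link $1$ precedes $p_1$.

**Step 2: One query.** Consider a query of worker $i$ in a round $t_{j-1}<t\le t_j$ of the truncated run. Messages of round $t_j$ are published after the queries of that round. The query is therefore determined by the frames before $p_j$ and by the vectors $\mathbf v^l_{p_j}$ with

$$l\in S:=\{i\}\cup\bigcup_{t_{j-1}<\tau<t_j}\mathcal S_\tau.$$

For the output, omit $\{i\}$. The set $S$ is fixed, and $|S|\le b_j$ by (11).

Condition on these frames and vectors. By Lemma B.2, the component of $\mathbf u_{p_j}$ in $\operatorname{span}\{\mathbf v^l_{p_j}:l\in S\}$ has norm at most $1/8$. By rotational invariance, its other component has a uniform direction in a space of dimension at least $D-n$, and it has norm at most one. Each later $\mathbf u_p$ is still uniform on its sphere.

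Since $\|\psi\|\le1$, each inequality in (15) fails with probability at most $e^{-(D-n)/128}$.

**Step 3: Union bound.** There are at most $2^{nT+A}$ choices of active sets and control bits. Each gives at most $nQT+1$ queries, and each query has at most $P$ inequalities. By (14), all of them hold with probability at least $1/2$. On this event, induction over the queries shows that every truncated run equals the corresponding true run. □

### B.4 Completion of the lower bounds

Average Lemma B.3 over the protocol's randomness. This gives fixed frames for which its conclusion holds with probability at least $1/2$ over that randomness. Define

$$f_i(\mathbf x):=\frac{\bar L\mu^2}{L_0}F_i(\mathbf x/\mu),\qquad\mu^2:=\frac{L_0\Delta_0}{144\bar LB}.$$

The scaling is known in advance, so Lemma B.3 applies to the rescaled queries. By Lemma B.1, (A1) holds with $L_i=\bar L$. On the good event, every query and the output of every fitting run satisfy

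$$\|\nabla f(\mathbf x)\|^2\ge\frac{\bar L^2\mu^2}{256L_0^2}=\frac{\bar L\Delta_0}{36864\,L_0B}. \tag{16}$$

It remains to choose the list $(b_j)$.

*Splitting a gap.* A gap of load $b>n/2$ can be split into at most $5b/n$ gaps of load at most $n/2$. Scan its rounds from left to right, and make a round a breakpoint whenever including it would raise the current load above $n/2$. Each completed piece, together with its new breakpoint, contains at least $\lfloor n/2\rfloor\ge n/3$ slots. There are thus at most $1+3b/n\le5b/n$ pieces. The square roots of their loads sum to at most $4b/\sqrt n$.

*Proof of Theorem 3.1.* Take a shortest path in (3), split its gaps in this way, and let $b_1,\dots,b_J$ be the resulting loads. Then $B\le4\mathcal H$ and $J\le T+1$. Every sequence with $|\mathcal S_t|\le m_t$ fits the list, so (16) proves (8). The dimension $d=PD$ has the stated size by (14). □

*Proof of the last assertion of Corollary 4.1.* If $H_0=T+1$, use the list of $T+1$ ones. Every sequence of active sets fits it, and $B=H_0$.

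Otherwise, put $b:=1+2mT$. The total budget implies $1+\sum_t|\mathcal S_t|\le b$. If $b\le n/2$, use the one-element list $(b)$. If $b>n/2$, use $\lfloor5b/n\rfloor$ copies of $n/2$. The splitting argument, applied to the numbers $|\mathcal S_t|$, shows that every admissible sequence fits. In both cases $B\le4\phi(b)\le8H_0$. Now apply (16) and $H_0\le4\mathcal H$. □

## C Convergence Proofs

Attach an independent rotation to each message of each job. For levels below $\Lambda$, also attach an independent sample index. Equations (5)–(7) and the update $\mathbf x_{k+1}=\mathbf x_k-\eta\widehat{\mathbf g}_k$ then define an infinite sequence of iterates, without reference to the trace. We first analyze this sequence and then count how much of it Algorithm 1 computes.

### C.1 Messages and the reconstruction identity

**Lemma C.1.** *Under* (A2),

$$\|\mathbf q(\mathbf u)-\mathbf u\|^2\le(1-\delta)\|\mathbf u\|^2,\qquad\|\mathcal U(\mathbf u)\|^2\le\|\mathbf u\|^2/\delta,\qquad\mathbb E\,\mathcal U(\mathbf u)=\mathbf u.$$

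*Proof.* Assume $\mathbf u\ne\mathbf 0$. The first inequality holds because $O$ is orthogonal. Expanding it gives

$$2\langle\mathbf q,\mathbf u\rangle\ge\|\mathbf q\|^2+\delta\|\mathbf u\|^2\ge2\sqrt\delta\,\|\mathbf q\|\|\mathbf u\|.$$

Thus (4) is well defined, and the second inequality follows.

Let $\Sigma$ be the orthogonal map that fixes $\mathbf u$ and negates $\mathbf u^\perp$. Replacing $O$ by $O\Sigma$ preserves its law and replaces $\mathcal U(\mathbf u)$ by $\Sigma\,\mathcal U(\mathbf u)$. The mean is therefore parallel to $\mathbf u$. It equals $\mathbf u$ because $\langle\mathcal U(\mathbf u),\mathbf u\rangle=\|\mathbf u\|^2$. □

In particular, each iterate is a bounded random vector, so all expectations below are finite.

**Lemma C.2.** *If every $\widehat{\mathbf z}_{\ell,j}$ in* (7) *is replaced by $\mathbf z_{\ell,j}$, the result is $\nabla f(\mathbf x_k)$. All coefficients have absolute value at most $4$. A job of level $\ell$ appears for at most $3\cdot2^\ell$ values of $k$.*

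*Proof.* Let $\lambda_{\ell,j}$ be the affine function of $k$ that agrees with $\nabla f(\mathbf x_k)$ at $k=(j-1)2^\ell$ and at $k=j2^\ell$. For $\ell<\Lambda$,

$$\lambda_{\ell,j}(k)-\lambda_{\ell,j-1}(k)=(1+\theta_{\ell,j})\,\mathbf z_{\ell,j},\qquad\lambda_{\ell,2j}(k)-\lambda_{\ell+1,j}(k)=\theta_{\ell+1,j}\,\mathbf z_{\ell,2j}.$$

Indeed, the first difference vanishes at $(j-1)2^\ell$ and has slope $\mathbf z_{\ell,j}/2^\ell$. The second vanishes at $j2^{\ell+1}$ and has slope $\mathbf z_{\ell,2j}/2^{\ell+1}$.

With exact targets, the first line of (7) equals $\lambda_{\Lambda,j_\Lambda}(k)$, and the bracket at level $\ell$ equals $\lambda_{\ell,j_\ell}(k)-\lambda_{\ell+1,j_{\ell+1}}(k)$. The sum telescopes to $\lambda_{0,k}(k)=\nabla f(\mathbf x_k)$.

The definition of $j_\ell$ gives $0\le\theta_{\ell,j_\ell}<2$ and $j_\ell-2j_{\ell+1}\in\{1,2\}$. These relations bound the coefficients. They also show that job $(\ell,j)$ appears only if $j_\ell\in\{j,j+1,j+2\}$, which holds for at most $3\cdot2^\ell$ values of $k$. □

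### C.2 A square-function inequality

**Lemma C.3.** *Let $(\mathbf G_k)_{k\in\mathbb Z}$ have finitely many nonzero increments $\mathbf d_k=\mathbf G_k-\mathbf G_{k-1}$. Put $\mathbf s_{\ell,j}:=\mathbf G_{j2^\ell}-2\mathbf G_{(j-1)2^\ell}+\mathbf G_{(j-2)2^\ell}$. Then*

$$\sum_{\ell\ge0}2^{-\ell}\sum_{j\in\mathbb Z}\|\mathbf s_{\ell,j}\|^2\le100\sum_k\|\mathbf d_k\|^2.$$

*Proof.* Denote the left side by $X^2$. It is finite, because the inner sums are bounded uniformly in $\ell$. Let $X_{\rm e}^2$ and $X_{\rm o}^2$ be the contributions of even and odd $j$.

The vector $\mathbf s_{\ell,2j}$ is the difference between the sums of the increments over the two halves of a dyadic interval of length $2^{\ell+1}$. Hence the vectors $2^{-(\ell+1)/2}\mathbf s_{\ell,2j}$ are the coefficients of $(\mathbf d_k)$ in the orthonormal Haar system. Bessel's inequality gives $X_{\rm e}^2\le2\sum_k\|\mathbf d_k\|^2$.

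Direct expansion shows that

$$\mathbf s_{\ell,2j-1}=\tfrac12\big(\mathbf s_{\ell+1,j}-\mathbf s_{\ell,2j}-\mathbf s_{\ell,2j-2}\big).$$

Minkowski's inequality gives $X_{\rm o}\le X/\sqrt2+X_{\rm e}$. Therefore $X\le X/\sqrt2+2X_{\rm e}$, so $X\le7X_{\rm e}$. □

With first differences, a long affine stretch would contribute equally at every level, and the bound would grow with $\Lambda$. This is the reason for using second differences in (5).

### C.3 Tracking error and descent

**Lemma C.4.** *For every $K\ge1$,*

$$\sum_{k<K}\mathbb E\|\widehat{\mathbf g}_k-\nabla f(\mathbf x_k)\|^2\le\frac{566^2\bar L^2}{\delta^3}\sum_{k<K}\mathbb E\|\mathbf x_{k+1}-\mathbf x_k\|^2.$$

*Proof.* **Step 1: Orthogonality.** Order the jobs by release step, breaking ties in a fixed way. The iterate $\mathbf x_k$ depends only on jobs released before step $k$. Thus the inputs of every job, including the trackers in (6), are determined by the randomness of earlier jobs.

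By Lemma C.1, the errors $\widehat{\mathbf z}_{\ell,j}-\mathbf z_{\ell,j}$ are martingale differences in this order. Messages within a job are conditionally independent, so

$$\mathbb E\|\widehat{\mathbf z}_{\ell,j}-\mathbf z_{\ell,j}\|^2\le\frac1{\delta4^\ell}\cdot\frac1N\sum_a\begin{cases}\mathbb E\|\mathbf z^a_{\ell,j}\|^2,&\ell<\Lambda,\\ \mathbb E\|\mathbf u^a_j\|^2,&\ell=\Lambda.\end{cases}$$

The coefficients in (7) are deterministic. Orthogonality and Lemma C.2 therefore give

$$\sum_{k<K}\mathbb E\|\widehat{\mathbf g}_k-\nabla f(\mathbf x_k)\|^2\le\frac{48}{\delta N}\sum_a\mathbb E\Bigg[\sum_{\ell<\Lambda}2^{-\ell}\sum_j\|\mathbf z^a_{\ell,j}\|^2+2^{-\Lambda}\sum_j\|\mathbf u^a_j\|^2\Bigg], \tag{17}$$

where only jobs released before step $K$ are included.

**Step 2: Pathwise bounds.** Put $E_a:=\sum_{1\le k<K}\|\mathbf G^a_k-\mathbf G^a_{k-1}\|^2$. Apply Lemma C.3 to the sequence $\mathbf G^a_k$, held constant after index $K-1$. It bounds the first sum in the bracket by $100E_a$.

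For the second sum, set $\mathbf u_0^a:=\mathbf 0$. Equation (6) and Lemma C.1 imply

$$\|\mathbf u^a_j\|\le\sqrt{1-\delta}\,\|\mathbf u^a_{j-1}\|+\|\mathbf G^a_{j2^\Lambda}-\mathbf G^a_{(j-1)2^\Lambda}\|.$$

Use Minkowski's inequality and $1-\sqrt{1-\delta}\ge\delta/2$, and then apply Cauchy–Schwarz within each block of $2^\Lambda$ increments. This gives $\sum_j\|\mathbf u_j^a\|^2\le4\delta^{-2}2^\Lambda E_a$.

The bracket in (17) is thus at most $104E_a/\delta^2$. Finally, $E_a\le64\bar L^2\sum_{k<K}\|\mathbf x_{k+1}-\mathbf x_k\|^2$ and $48\cdot104\cdot64<566^2$. □

Since $f$ is $\bar L$-smooth, the usual descent inequality (Li et al., 2021) gives

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\frac\eta2\|\nabla f(\mathbf x_k)\|^2-\frac{1-\eta\bar L}{2\eta}\|\mathbf x_{k+1}-\mathbf x_k\|^2+\frac\eta2\|\widehat{\mathbf g}_k-\nabla f(\mathbf x_k)\|^2.$$

The chosen stepsize satisfies $\eta\bar L+566^2\eta^2\bar L^2/\delta^3\le1$. Summing, taking expectations, and applying Lemma C.4 yields

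$$\sum_{k<K}\mathbb E\|\nabla f(\mathbf x_k)\|^2\le\frac{2\Delta_0}\eta\qquad\text{for every }K\ge1. \tag{18}$$

### C.4 Number of completed steps

Let $k_t$ be the index of the current iterate during round $t$. We regard the initialization as round $0$, so $k_0=0$ and $k_1=1$. Job sizes, release steps, and deadlines are deterministic. Hence $K:=k_{T+1}$ depends only on the trace and on $n$.

**Lemma C.5.** *For every $t\in\{1,\dots,T+1\}$, there is $s\in\{0,\dots,t-1\}$ such that $\phi(b(s,t))\le6(k_t-k_s)$.*

*Proof.* Call a job *urgent* if its deadline is at most $k_t$. Let $s<t$ be the last round at whose end all urgent jobs with release step at most $k_s$ are complete. Such a round exists, since no job is released at step $0$.

Every job with deadline at most $k_s$ is urgent and has release step at most $k_s$. The algorithm therefore takes a step after round $s$, and $h:=k_t-k_s\ge1$.

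Each round strictly between $s$ and $t$ ends with an incomplete urgent job that was available during that round. By the deadline rule, all slots of such a round are spent on urgent jobs. These jobs have release step greater than $k_s$, because the other urgent jobs were already complete.

For a level-$\ell$ job, the interval from release step to deadline contains $2^\ell$ integers. These intervals are disjoint within each level. At most $\lfloor h/2^\ell\rfloor$ of them lie in $(k_s,k_t]$, and so

$$b(s,t)\le1+\sum_{\ell=0}^\Lambda\lfloor h/2^\ell\rfloor4^\ell\le1+h\big(2\min\{h,2^\Lambda\}-1\big)\le2h\min\{h,2^\Lambda\}.$$

Since $2^\Lambda<\sqrt{8n}$, both $\sqrt{b(s,t)}$ and $b(s,t)/\sqrt n$ are at most $6h$. □

*Proof of Theorem 3.2.* Apply Lemma C.5 repeatedly, starting at $T+1$, until round $0$ is reached. The resulting breakpoints form a path in (3), whose cost telescopes to at most $6(k_{T+1}-k_0)=6K$. Hence $K\ge\mathcal H/6$. Dividing (18) by $K$ proves (9). □
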